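# Targeted Influence Maximization without Live Edges: Near-Linear Time for Subcritical Submodular Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization asks for $k$ seeds that maximize the expected weight of the users influenced by a deadline $\alpha$, when users can be influenced only while logged in. Existing near-linear algorithms need a live-edge representation of the diffusion. We give an algorithm for the general threshold model with arbitrary monotone submodular activation functions, where no such representation need exist. We assume independent logins and unit-cost incremental evaluation of the activation functions.

On a network with $n$ nodes and $m$ edges, the algorithm returns a $(1-1/e-\varepsilon)$-approximation with high probability. If the single-neighbor influence probabilities into each node sum to at most $1$, its expected time is $(n+m)\,\mathrm{poly}(\alpha,\log n,1/\varepsilon)$. If they sum to at most $1-\delta$, then $\alpha$ can be replaced by $1/\delta$, for every finite or infinite deadline. Both bounds hold for every $k$. With no condition on these sums, the time is $(n/k)(n+m)\,\mathrm{poly}(\alpha,\log n,1/\varepsilon)$. The main step shows that sampled marginal gains can be capped at $\mathrm{poly}(\alpha,\log k,1/\varepsilon)\cdot\mathrm{OPT}/k$ without losing the guarantee.

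## 1. INTRODUCTION

Influence maximization seeks $k$ users whose adoption spreads furthest through a social network [9]. Song, Hsu and Lee [13] posed the version faced by an event organizer. Users see posts only when they log in, influence is worthless after a deadline, and each user is weighted by proximity to the event. Their algorithm samples reverse reachable trees under the Independent Cascade model with Login events (IC-L).

Approximation guarantees extend far beyond independent cascades. Mossel and Roch [10] showed that influence is submodular whenever each user responds to neighbors with diminishing returns. Fast algorithms have not kept pace. Reverse sampling needs influence to be reachability in a random graph of live edges, and simple responses already violate this.

For example, suppose a user has three friends. She is persuaded with probability $1/3$ by any one of them and $2/3$ by any two, while a third adds nothing. In a live-edge model, each of her three edges would be live with probability $1/3$, and no two would be live together. All three friends would then persuade her with probability $1$, a contradiction.

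We give an algorithm, Residual-IM, that needs no live edges. Let the *in-weight* $\sigma$ be the largest sum, over the neighbors of a user, of the probability that the neighbor alone persuades her. The example has $\sigma=1$. The Linear Threshold model has $\sigma\le1$, as does the setting $p(u,v)=1/\mathrm{inDegree}(v)$ used in [13].

For monotone submodular responses with unit-cost incremental evaluation and independent logins, we obtain a $(1-1/e-\varepsilon)$-approximation in the following expected times. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$.

| In-weight | Deadline | Time, for every $k$ and all target weights |
|---|---|---|
| $\sigma\le1$ | finite $\alpha$ | $\tilde O(\alpha^4\varepsilon^{-6}(n+m))$ |
| $\sigma\le1-\delta$ (subcritical) | any, or none | $(n+m)\,\mathrm{poly}(\log n,1/\varepsilon,1/\delta)$ |
| arbitrary | finite $\alpha$ | $\tilde O(\alpha^4\varepsilon^{-7}(n+m)\,n/k)$ |

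Two ideas are needed. The first is a coupling that lets us simulate one cascade and then sample the marginal gain of any user, propagating only from nodes that this user reaches earlier. The second deals with variance. A gain with mean $\mathrm{OPT}/k$ may equal $\mathrm{OPT}$ with probability $1/k$, so estimating it takes about $k$ samples. We prove that capped gains suffice for optimization, even though they can be badly biased.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents and analyzes the algorithm. Section 5 derives the three bounds, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [9] introduced the general threshold model, and Mossel and Roch [10] proved their conjecture that local submodularity implies global submodularity. Sadeh et al. [11] note that this extends to step-limited diffusion. We derive the form we need from our coupling and do not claim submodularity as a contribution. Chen [4] recently proved a higher-order version using triggering sets with signed weights.

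Reverse sampling is due to Borgs et al. [3] and was refined by Tang et al. [15]. It takes $\tilde O(k(n+m))$ time for fixed $\varepsilon$. Seddighin [12] and Zhang [17] recently removed the factor $k$. Deadlines and logins were modeled by Chen et al. [5] and combined with location by Song et al. [13]. These algorithms all concern live-edge models.

For general submodular models, Sadeh et al. [11] bound the variance of a cascade by the number of steps, times its mean, times the largest singleton influence. Spaeh et al. [14] give the best running time known to us. With variance $O(\alpha\,\mathrm{OPT}^2)$ and fixed $\varepsilon$, they take $\tilde O(\alpha k^2)$ samples and evaluate each on up to $n$ seed sets. The variance bound of [11] is the closest precursor of our Lemmas 4 and 5. Ours use the largest *marginal* influence and control the gains of a whole seed set together.

Several of our tools are standard. Conditioning on an influence path is in the spirit of tree-graph inequalities [1]. Pruning a search where it arrives too late follows Cohen [6], and reserving random seeds to reduce search cost appears in [17]. Our selection step combines multiplicative weights [2] with non-oblivious weighting [7, 16].

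## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ edges and no loops. Write $\mathrm{In}(v)$ for the in-neighbors of $v$ and $\mathrm{out}(v)$ for its out-degree. For a set function $F$, write $F(J\mid S)=F(S\cup J)-F(S)$.

Each node has a monotone submodular function $f_v:2^{\mathrm{In}(v)}\to[0,1]$ with $f_v(\emptyset)=0$, and a threshold $\theta_v$ uniform on $(0,1]$. It logs in at each step with probability $login(v)>0$. All thresholds and logins are independent. Seeds are influenced at time $0$. Any other node is influenced at its first login at which the set $X$ of previously influenced in-neighbors satisfies $f_v(X)\ge\theta_v$. IC-L is the case $f_v(X)=1-\prod_{u\in X}(1-p(u,v))$.

Once its threshold is reached, a node waits a geometric time for its next login. The influence times of non-seeds therefore have the same law as the solution of

$$T_v=D_v+\min\{t: f_v(\{u\in \mathrm{In}(v):T_u\le t\})\ge\theta_v\},\tag{1}$$

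with independent geometric delays $D_v\ge1$. We use (1) throughout. Section 4 allows any independent positive integer delays.

**DEFINITION 1 (TARGETED INFLUENCE MAXIMIZATION).** *Given a budget $1\le k\le n$, a deadline $\alpha\ge1$ and weights $w_v\ge0$, find a seed set $S$ with $|S|\le k$ that maximizes*
$$\Phi(S)=\sum_v w_v\Pr[T_v\le\alpha].$$

In [13], $w_v$ is the probability that $v$ would travel to the event. The deadline is a finite integer except in Section 5.2. Let $\mathrm{OPT}$ be the optimum and $W=\sum_vw_v>0$. Seeding the heaviest node shows that $\mathrm{OPT}\ge W/n$. Define the in-weight and the *overlap* at $v$ by

$$\sigma=\max_v\sum_{u\in \mathrm{In}(v)}f_v(\{u\}),\qquad \rho_v=\sum_{x\in V}\Pr[T_v\le\alpha\text{ when }S=\{x\}].$$

Arithmetic and drawing a threshold or delay take unit time. For a stored subset of $\mathrm{In}(v)$, inserting an element, undoing an insertion and reading $f_v$ also take unit time. This holds for IC-L and for concave functions of a weighted sum. Slower evaluation multiplies our bounds by its cost.

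## 4. PROPOSED METHOD

Fix $0<\varepsilon\le1/20$ and let $\beta=\alpha+1$. Record a cascade as the vector $a_v=\min(T_v,\beta)$. We add a small bonus for early arrival and give it the score

$$u(a)=\sum_v w_v\Big(\mathbf 1[a_v\le\alpha]+\frac{\varepsilon}{\beta}(\beta-a_v)\Big).$$

Let $U(S)=\mathbb E\,u(a)$ and $\Psi(S)=\mathbb E\sum_vw_v(\beta-a_v)$. Then

$$U=\Phi+\frac\varepsilon\beta\Psi,\qquad \Psi\le\beta\Phi,\qquad\Phi\le U\le(1+\varepsilon)\Phi.\tag{2}$$

Let $U^*=\max_{|S|\le k}U(S)$, which lies in $[W/n,2W]$. Algorithm 1 guesses $U^*$ within a factor of two and calls the procedure Select of Section 4.2.

**Algorithm 1: Residual-IM**

1. For each $\Gamma\in\{2W/2^i:0\le i\le\log_2(2n)\}$, run Select$(\Gamma)$ independently $\lceil\ln(2n)/\varepsilon\rceil$ times.
2. Estimate $\Phi$ for each returned set by the median of $O(\log(n/\varepsilon))$ averages, each over $\lceil4\alpha/\varepsilon^2\rceil$ independent cascades.
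3. Return the set with the largest estimate.

### 4.1 Generation of Residual Cascades

The analysis needs seeds that start at slightly different times. Fix an integer scale $N\ge1$, multiply all delays by $N$, and set the horizon to $\tau=N\beta-1$. A *start vector* $s\in\{0,\dots,N-1,\infty\}^V$ gives each seed its influence time, and gives $\infty$ to non-seeds. Times beyond the horizon are recorded as $\tau+1$. The algorithm itself uses only $N=1$.

Condition on the delays, and add a symbol $\top$ to each $\mathrm{In}(v)$. A *resistance* is a nonincreasing function $h_v$ on the subsets of $\mathrm{In}(v)\cup\{\top\}$ that equals $1$ on $\emptyset$ and $0$ on every set containing $\top$. For a time vector $a$ and $0\le t\le\tau$, the exposure of $v$ is

$$X_v(t)=\{u\in \mathrm{In}(v):a_u\le t-ND_v\}\ \cup\ \{\top\text{ if }s_v\le t\}.$$

Put $X_v(-1)=\emptyset$ and $X_v(\tau+1)=\mathrm{In}(v)\cup\{\top\}$.

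The cascade from $s$ with resistances $h$ is the vector satisfying $a_v=\min\{t:h_v(X_v(t))\le1-\theta_v\}$. By induction on time it is unique, and it is nondecreasing in $s$. Writing $X_v^-=X_v(a_v-1)$ and $X_v^+=X_v(a_v)$, its law is

$$P_s(a)=\prod_v\big[h_v(X_v^-)-h_v(X_v^+)\big].\tag{3}$$

From now on $h_v$ denotes the resistance of our model, which equals $1-f_v$ on sets without $\top$. The function $1-h_v$ is still monotone and submodular.

**DEFINITION 2 (RESIDUAL CASCADE).** *Let $a$ be a cascade from $s$. The residual cascade from $s'$ is the cascade $b$ with the same delays, fresh thresholds, and resistances*
$$h_v^a(Y)=\frac{h_v(X_v^-\cup Y)-h_v(X_v^+\cup Y)}{h_v(X_v^-)-h_v(X_v^+)}.$$

Submodularity makes the numerator nonincreasing in $Y$, so $h^a_v$ is a resistance. We write $\wedge$ for the coordinatewise minimum.

**LEMMA 1.** *For fixed delays, the pair $(a,b)$ has the following properties.*

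1. *The law of $b$ is $P_{s'}$. Given $b$, the vector $a$ is a cascade from $s$ with resistances $h^b$.*
2. *The law of $a\wedge b$ is $P_{s\wedge s'}$.*
3. *The pair $(\lfloor a/N\rfloor,\lfloor b/N\rfloor)$ has the law of the pair at scale $1$ with the same two seed sets.*

**PROOF.** Let $Y_v(t)$ and $Y_v^\pm$ be the exposures for $b$. By (3), the joint law is $Q(a,b)=\prod_vq_v$, where

$$q_v=h_v(X_v^-\cup Y_v^-)-h_v(X_v^+\cup Y_v^-)-h_v(X_v^-\cup Y_v^+)+h_v(X_v^+\cup Y_v^+).\tag{4}$$

This also holds when $P_s(a)=0$, because $h_v(X_v^-)=h_v(X_v^+)$ forces $q_v=0$. The formula is symmetric in the two cascades, which proves part 1.

For part 2, let $Q_t$ be the same product with horizon $t$, and fix an outcome for horizon $t-1$. Since delays are positive, this outcome determines all exposures at time $t$. Extending the horizon splits each value "not yet influenced" into "at $t$" and "after $t$". The new factor $q_v$ depends only on the splits at $v$, and its sum over those splits telescopes to the old factor.

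Thus $Q_{t-1}$ is a marginal of $Q_t$, and nodes update independently given the joint past. A node influenced in neither cascade before $t$ remains so at $t$ with probability

$$\frac{h_v(X_v(t)\cup Y_v(t))}{h_v(X_v(t-1)\cup Y_v(t-1))}.$$

These unions are the exposures of $a\wedge b$ with start vector $s\wedge s'$. Hence $a\wedge b$ has the transition probabilities of the cascade from $s\wedge s'$.

For part 3, note that $X_v(Nt+N-1)$ is the scale-$1$ exposure of $\bar a=\lfloor a/N\rfloor$ at time $t$. So for any resistances and thresholds, $\bar a$ is the scale-$1$ cascade. Fix $b$ and apply this with $h^b$. Summing $Q(a,b)$ over the vectors $a$ with a given $\bar a$ yields the product of (4), with $X_v^\pm$ now taken from $\bar a$. This is the probability of $\bar a$ times the probability of $b$ under $h^{\bar a}$. Applying the same observation to $b$ finishes the proof. □

At scale $1$, draw the delays, a cascade $a$ from $S$, and a residual cascade $b$ from $\{x\}$. Define the sampled gain and its capped mean by

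$$g(x\mid S)=u(a\wedge b)-u(a),\qquad G_M(x\mid S)=\mathbb E\min\{g(x\mid S),M\}.$$

Lemma 1 gives $\mathbb E\,g(x\mid S)=U(x\mid S)$.

**LEMMA 2.** *At any scale, let $y(a)=\sum_vy_v(a_v)$ with each $y_v$ nonincreasing. For fixed $s'$, making $s$ earlier stochastically decreases $y(a\wedge b)-y(a)$. In particular, $\Phi$, $\Psi$ and $U$ are monotone and submodular, and $G_M(x\mid S)$ is nonincreasing in $S$.*

**PROOF.** The gain equals $\sum_v(y_v(b_v)-y_v(a_v))^+$. The joint law of the delays and $b$ does not depend on $s$. Given these, $a$ is a cascade with resistances $h^b$, which also do not depend on $s$. With its thresholds fixed, an earlier $s$ makes every $a_v$ earlier or leaves it unchanged. □

Call $v$ a *winner* if $b_v<a_v$. Only winners contribute to the gain.

**LEMMA 3.** *At scale $1$, after $O((n+m)\log n)$ time to generate $a$, the gain of any $x$ can be sampled in time $O(\log n)\cdot\big(1+\sum_{\text{winners }v}\mathrm{out}(v)\big)$.*

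**PROOF.** Generate $a$ with a priority queue and store the sets $X_v^\pm$. Suppose $t<a_v$ and an in-neighbor $z\in Y_v(t)$ is not a winner. Then $a_z\le b_z\le a_v-1-D_v$, so $z\in X_v^-$ and $z$ has no effect on $h_v^a$.

It therefore suffices to propagate only from winners, and to test $v$ only at times before $a_v$. Each out-edge of a winner causes $O(1)$ queue operations, insertions and evaluations. We draw thresholds when first needed and undo all insertions afterwards. □

### 4.2 Seed Selection

Select learns a distribution $p$ on users from their capped gains. Set

$$L=1+\lceil\log_2k\rceil,\quad \kappa=\lceil\varepsilon k\rceil,\quad k'=k-\kappa+1,\quad \bar k=(1+2\varepsilon)k,\quad \mu=1-1/\bar k .$$

Let Draw$(p,j)$ choose $i$ uniformly from $\{0,\dots,\kappa-1\}$ and return the union of $i$ uniform nodes and $j$ samples from $p$, all independent. For $j\le k'$ it returns at most $k$ nodes.

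**Algorithm 2: Select$(\Gamma)$**

1. Set $M=\beta^3L^3\Gamma/(\varepsilon^3k)$ and $R=\lceil\beta^3L^3\varepsilon^{-5}\ln n\rceil$. Give every node selection weight $1$.
2. For $t=1,\dots,R$:
   - Let $p_t$ be proportional to the selection weights.
   - Choose $j\in\{0,\dots,k'-1\}$ with probability proportional to $\pi_j=\mu^{k'-1-j}$.
   - Let $S_t=$ Draw$(p_t,j)$, and generate fresh delays and one cascade from $S_t$.
   - For each $x\in V$, use Lemma 3 to sample $z_t(x)=\min\{g(x\mid S_t),M\}$. Multiply the selection weight of $x$ by $1+\varepsilon z_t(x)/M$.
3. Return Draw$(p_t,k')$ for a uniformly random $t\in\{1,\dots,R\}$.

### 4.3 Estimation of the Cap $M$

The number of rounds is proportional to $kM/\Gamma$, so we must justify a cap close to $U^*/k$. We first show that conditioning on one influence event helps a cascade no more than $\alpha$ extra seeds would.

We use Harris's inequality [8]: if $F$ is nondecreasing and $F'$ is nonincreasing in a family of independent real random variables, and both are bounded, then $\mathbb E[FF']\le\mathbb EF\cdot\mathbb EF'$.

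**LEMMA 4.** *Let $a$ be the cascade from $s$ at any scale, with random delays. Let $Z$ be a nonnegative linear combination of indicators $\mathbf 1[a_r=t]$ with $t\le\tau$. Let $F\ge0$ be nonincreasing in every influence time. Then*
$$\mathbb E[Z\,F(a)]\le\mathbb E Z\cdot\max_{|A|\le\alpha}\mathbb E F(a^{+A}),$$
*where $a^{+A}$ is the cascade in which the nodes of $A$ also start at time $0$.*

**PROOF.** It suffices to treat $Z=\mathbf 1[a_r=t]$. Order the nodes by influence time, breaking ties by a fixed order. The *parent* of an influenced non-seed $v$ is the in-neighbor whose addition, in this order, first brings $f_v$ up to $\theta_v$. Following parents back from $r$ gives its *spine*. This is a timed path $P=((v_0,t_0),\dots,(v_l,t_l))$ from a seed, through non-seeds, to $(r,t)$. Each step takes at least $N$ time units, so $l\le\alpha$.

Fix such a $P$. Let $T^P$ be the process in which each $v_j$ is pinned to time $t_j$ and all other nodes follow their usual rules. It depends only on the thresholds and delays outside $P$, and is nondecreasing in each of them. Let $Z_j$ be the set of in-neighbors of $v_j$ that precede $v_{j-1}$ in $T^P$.

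The spine equals $P$ exactly when, for all $j\ge1$,

$$ND_{v_j}=t_j-t_{j-1}\quad\text{and}\quad f_{v_j}(Z_j)<\theta_{v_j}\le f_{v_j}(Z_j\cup\{v_{j-1}\}).$$

Indeed, if the spine is $P$, the true process solves the pinned recursion and so equals $T^P$. Conversely, under these conditions $T^P$ solves the original recursion, whose solution is unique.

Given the variables outside $P$, this event therefore has probability

$$\omega_P=\prod_{j=1}^l\Pr[ND_{v_j}=t_j-t_{j-1}]\cdot f_{v_j}(v_{j-1}\mid Z_j).\tag{5}$$

Increasing an outside variable can only shrink the sets $Z_j$. So $\omega_P$ is nondecreasing by submodularity, while $F(T^P)$ is nonincreasing. Harris's inequality gives

$$\mathbb E[\omega_PF(T^P)]\le\mathbb E\,\omega_P\cdot\mathbb EF(T^P)\le\mathbb E\,\omega_P\cdot\mathbb EF(a^{+\{v_1,\dots,v_l\}}).$$

The last step moves the pinned times of $v_1,\dots,v_l$ to $0$. Sum over $P$, using $\sum_P\mathbb E\,\omega_P=\Pr[a_r=t]$. □

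The next lemma is the central estimate. Its right side has no factor $|J|$.

**LEMMA 5.** *Suppose $U(v\mid S)\le\lambda$ for all $v$. For every set $J$ disjoint from $S$,*
$$\sum_{x\in J}\mathbb E\,g\big(x\mid S\cup J\setminus\{x\}\big)^2\le\frac{4\beta^3}{\varepsilon}\,\lambda\,U(S\cup J).$$

**PROOF.** Write $J=\{x_1,\dots,x_j\}$ and take scale $N=j+1$. Start $S$ at time $0$ and $x_i$ at time $i$, and call the resulting cascade $c$. The residue of an influence time modulo $N$ is the start time of the seed on its spine. For $0\le i\le j$, let

$$I_i=\sum_vw_v\,\big|\{t\in\{0,\dots,\alpha\}:c_v\le Nt+i\}\big|.$$

For $i\ge1$, the difference $C_i=I_i-I_{i-1}$ is the weight of the nodes with $c_v\equiv i\pmod N$. Bars will denote expectations. Note that $\bar I_j=\Psi(S\cup J)$.

*Effect of one extra seed.* Put $\lambda'=\beta\lambda/\varepsilon$. By (2), $\Psi(v\mid S)\le\lambda'$ for all $v$. If only $S$ is seeded, all times are multiples of $N$, so also starting $v$ at time $0$ raises $\bar I_i$ by exactly $\Psi(v\mid S)$. By Lemma 2, the increase is at most $\lambda'$ in the presence of any further seeds. The same holds if $v$ starts later.

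Without $x_i$ we would have $I_i=I_{i-1}$. Adding $x_i$ raises $\bar I_i$ by at most $\lambda'$ and does not lower $\bar I_{i-1}$. Hence $\bar C_i\le\lambda'$. Lemma 4 gives

$$\mathbb E I_0^2\le\bar I_0(\bar I_0+\alpha\lambda'),\qquad \mathbb E[C_iI_i]\le\bar C_i(\bar I_i+\alpha\lambda').$$

*Telescoping.* We have $2C_iI_i=I_i^2-I_{i-1}^2+C_i^2$, and the same identity holds for the means. Summing over $i$ and using $\mathbb EI_j^2\ge\bar I_j^2$,

$$\begin{aligned}\sum_i\mathbb EC_i^2&=2\sum_i\mathbb E[C_iI_i]-\mathbb EI_j^2+\mathbb EI_0^2\\&\le\sum_i\bar C_i^2+2\alpha\lambda'(\bar I_j-\bar I_0)+\alpha\lambda'\bar I_0\\&\le(2\alpha+1)\lambda'\bar I_j\ \le\ \frac{2\beta^3}{\varepsilon}\lambda\,U(S\cup J).\end{aligned}$$

*Comparison with gains.* Fix $i$. Let $a$ be the staggered cascade without $x_i$, and let $b$ be the residual cascade from $x_i$ started at time $i$. By Lemma 1, $a\wedge b$ has the law of $c$, and the pair $(\lfloor a/N\rfloor,\lfloor b/N\rfloor)$ generates $g(x_i\mid S\cup J\setminus\{x_i\})$.

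A node contributes to this gain only if $\lfloor b_v/N\rfloor<\lfloor a_v/N\rfloor$. In that case $(a\wedge b)_v=b_v\equiv i\pmod N$, and its contribution is at most $(1+\varepsilon)w_v$. So the gain is stochastically at most $(1+\varepsilon)C_i$. Finally, $(1+\varepsilon)^2\le2$. □

**LEMMA 6.** *Let $K=\beta^3L/\varepsilon$. Suppose $U(v\mid S)\le\lambda$ for all $v$. For every $J$ with $|J|\le k$ and every $M>0$,*
$$U(J\mid S)\le\sum_{x\in J}G_M(x\mid S)+\frac{K\lambda}{M}\,U(S\cup J).$$

**PROOF.** We may assume that $J$ is disjoint from $S$. Add its elements in uniformly random order, and let $g_j$ be the sampled gain of the $j$th. Then $U(J\mid S)=\sum_j\mathbb Eg_j$, and $g_j\le\min\{g_j,M\}+g_j^2/(4M)$.

By Lemma 2, the capped terms total at most $\sum_{x\in J}G_M(x\mid S)$ in expectation. The $j$th element is uniform among the first $j$, so Lemma 5 applied to those elements gives $\mathbb Eg_j^2\le4\beta^3\lambda U(S\cup J)/(\varepsilon j)$. Now use $\sum_{j\le k}1/j\le L$. □

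The algorithm has no control over $\lambda$. We remove this hypothesis by using a greedy sequence that appears only in the analysis.

**THEOREM 1 (CAPPED GAINS SUFFICE).** *In the model of Section 3, let $M\ge\beta^3L^3U^*/(\varepsilon^3k)$. There is a distribution $p^*$ on $V$ such that every $S$ with $|S|\le k$ satisfies*
$$\bar k\sum_xp^*(x)\,G_M(x\mid S)\ \ge\ (1-6\varepsilon)U^*-U(S).$$

**PROOF.** Let $H_i$ be the first $i$ nodes chosen by exact greedy for $U$, starting from $\emptyset$. Greedy gains are nonincreasing, so

$$U(v\mid S\cup H_{i-1})\le U^*/i\qquad\text{for all }v,\ S\text{ and }1\le i\le k.$$

Split $H_{\kappa-1}$ into at most $L$ blocks $J_l$, where $J_l$ holds the nodes with greedy index in $[2^l,2^{l+1})$. Add these blocks to $S$ in order, and then add a set $S^*$ attaining $U^*$. Every set involved has at most $3k$ nodes, and hence value at most $3U^*$.

Apply Lemma 6 to $J_l$ with $\lambda_l=U^*/2^l$ and cap $M_l=KL\lambda_l/\varepsilon$. Its error term is at most $3\varepsilon U^*/L$. Apply it to $S^*$ with $\lambda=U^*/\kappa$ and cap $M$. Since $M\ge KL^2U^*/(\varepsilon^2k)$, this error term is at most $3\varepsilon U^*$.

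We have $G_{M_l}\le(1+M_l/M)G_M$. Lemma 2 lets us replace each intermediate seed set by $S$. Therefore

$$U^*-U(S)\le\sum_{x\in S^*}G_M(x\mid S)+\sum_l\Big(1+\frac{M_l}M\Big)\sum_{x\in J_l}G_M(x\mid S)+6\varepsilon U^*.$$

The coefficients do not depend on $S$. Since $|J_l|\le2^l$, they total at most

$$k+(\kappa-1)+\frac{KL^2U^*}{\varepsilon M}\le(1+2\varepsilon)k=\bar k.$$

Increase one coefficient to make the total exactly $\bar k$, and normalize. □

**THEOREM 2.** *In the model of Section 3, Residual-IM returns a set $S$ of at most $k$ seeds with $\Phi(S)\ge(1-1/e-15\varepsilon)\mathrm{OPT}$, with probability at least $1-1/n$.*

**PROOF.** Consider a guess with $U^*\le\Gamma\le2U^*$, and put $A=(1-6\varepsilon)U^*$. For a distribution $p$, let $F_j(p)$ and $y_j(x)$ be the means of $U(S)$ and $G_M(x\mid S)$ over $S=$ Draw$(p,j)$. Capping only lowers gains, so $\langle p,y_j\rangle\le F_{j+1}-F_j$. Theorem 1 gives $\langle p^*,y_j\rangle\ge(A-F_j)/\bar k$. Thus

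$$\sum_j\pi_j\langle p^*-p,y_j\rangle\ge\sum_j\pi_j\big[(A-F_{j+1})-\mu(A-F_j)\big]\ge(1-\mu^{k'})A-F_{k'}(p),\tag{6}$$

where the middle sum telescopes. Since $\pi_j\le1$, we also have

$$\sum_j\pi_j\langle p,y_j\rangle\le U^*.\tag{7}$$

The final selection weights total at most $n\exp(\varepsilon\sum_t\langle p_t,z_t\rangle/M)$. The final selection weight of $x$ is at least $\exp(\varepsilon\sum_tz_t(x)/((1+\varepsilon)M))$. Taking logarithms and averaging over $p^*$,

$$\sum_t\langle p^*-p_t,z_t\rangle\le\varepsilon\sum_t\langle p_t,z_t\rangle+\frac{2M\ln n}{\varepsilon}.$$

Let $\Pi=\sum_j\pi_j\le k$. Given the past, $\Pi z_t$ has mean $\sum_j\pi_jy_j$, evaluated at $p_t$. Multiply the last inequality by $\Pi/R$, take expectations, and apply (6) and (7). The output $S$ of Select satisfies

$$\mathbb E\,U(S)\ge(1-\mu^{k'})A-\varepsilon U^*-\frac{2kM\ln n}{\varepsilon R}\ge(1-\mu^{k'})A-5\varepsilon U^*.$$

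Since $k'\ge(1-\varepsilon)k$, we have $\mu^{k'}\le e^{-1+3\varepsilon}\le1/e+2\varepsilon$. Hence $\mathbb E\,U(S)\ge(1-1/e-11\varepsilon)U^*$.

As $U(S)\le U^*$ always, a run reaches $(1-1/e-12\varepsilon)U^*$ with probability at least $\varepsilon$. Some repetition does so with probability at least $1-1/(2n)$. By (2), that candidate has $\Phi(S)\ge(1-1/e-13\varepsilon)\mathrm{OPT}$.

It remains to check the estimates. Apply Lemma 4 with $Z=F=\sum_vw_v\mathbf 1[a_v\le\alpha]$. This gives $\mathbb EZ^2\le\Phi(S)(\Phi(S)+\alpha\,\mathrm{OPT})$, so $\operatorname{Var}Z\le\alpha\,\mathrm{OPT}^2$. By Chebyshev's inequality, each average is within $\varepsilon\,\mathrm{OPT}$ of $\Phi(S)$ with probability at least $3/4$. All medians are then this accurate with probability at least $1-1/(2n)$, and the final choice loses at most $2\varepsilon\,\mathrm{OPT}$. □

### 4.4 Time Complexity of Residual-IM

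**THEOREM 3.** *In the model of Section 3, the expected running time of Residual-IM is $\tilde O(\alpha^3\varepsilon^{-6}B)$, where*
$$B=\sum_v(1+\mathrm{out}(v))\min\Big\{\rho_v,\ \frac{(\alpha+1)n}{\varepsilon k}\Big\}.$$

**PROOF.** Consider one round, conditioned on the past. We bound in two ways the expected number of users $x$ for which a given node $v$ is a winner.

First, a winner has $b_v\le\alpha$. By Lemma 1, $b$ is marginally an ordinary cascade from $x$. The expected number is therefore at most $\rho_v$.

Second, let $\Psi_v\in[0,\beta]$ be the function $\Psi$ with weight $1$ on $v$ and $0$ elsewhere. For a given $S_t$,

$$\Pr[b_v<a_v]\le\mathbb E(a_v-b_v)^+=\Psi_v(x\mid S_t).$$

The sum over $x$ is $n$ times the expected increase in $\Psi_v$ from one more uniform seed. The number of uniform seeds in $S_t$ is uniform on $\{0,\dots,\kappa-1\}$, so these increases telescope. The expected sum is at most $n\beta/\kappa\le n\beta/(\varepsilon k)$.

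Since $\rho_v\ge1$, we have $B\ge n+m$. By Lemma 3, a round takes expected time $O(B\log n)$. There are $\tilde O(\alpha^3\varepsilon^{-6})$ rounds in all. The final estimates take $\tilde O(\alpha\varepsilon^{-3}(n+m))$ time. □

The quantity $\sum_v(1+\mathrm{out}(v))\rho_v$ is the expected work of simulating one cascade from each user separately. Up to $\mathrm{poly}(\alpha,\log n,1/\varepsilon)$ factors, choosing $k$ seeds never costs more than that.

## 5. CONSEQUENCES

Throughout this section we rescale $\varepsilon$ by a constant. Each corollary concerns the model of Section 3 and gives a $(1-1/e-\varepsilon)$-approximation with probability at least $1-1/n$, for every $k$ and all weights.

### 5.1 Short Deadlines

Fix the delays. By (5) and submodularity, a path $v_0,\dots,v_l=r$ is the spine of $r$ with probability at most $\prod_jf_{v_j}(\{v_{j-1}\})$. The argument for (5) applies equally to fixed positive real delays. Summing backwards from $r$ over all paths with $l$ edges gives

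$$\sum_{v_0,\dots,v_l=r}\ \prod_{j=1}^lf_{v_j}(\{v_{j-1}\})\le\sigma^l.\tag{8}$$

**COROLLARY 1.** *If $\sigma\le1$, the expected time is $\tilde O(\alpha^4\varepsilon^{-6}(n+m))$.*

**PROOF.** By (8), $\rho_r\le\sum_{l=0}^\alpha\sigma^l\le\alpha+1$. Apply Theorems 2 and 3. □

### 5.2 Arbitrary Deadlines

When $\alpha=\infty$, the objective counts all users who are eventually influenced.

**COROLLARY 2.** *If $\sigma\le1-\delta$ with $0<\delta<1$, then for every finite or infinite deadline the expected time is $(n+m)\,\mathrm{poly}(\log n,1/\varepsilon,1/\delta)$.*

**PROOF.** Let $\ell=\lceil\delta^{-1}\ln(n^2/(\varepsilon\delta))\rceil$. By (8), for any delays we have $\rho_r\le1/\delta$. Also, for any seed set, $r$ has a spine with more than $\ell$ edges with probability at most $\varepsilon/n^2$. By Theorems 2 and 3, it suffices to reduce to a deadline $O(\ell^3/\varepsilon)$ while changing each feasible value by $O(\varepsilon)\mathrm{OPT}$.

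If $\alpha=\infty$, the final set does not depend on the delays. Use unit delays and deadline $\ell$. The loss is at most $\varepsilon W/n^2\le\varepsilon\,\mathrm{OPT}$. If $\alpha<4\ell^3/\varepsilon$, no reduction is needed.

Otherwise let $\Delta=\lfloor\varepsilon\alpha/(4\ell^3)\rfloor$ and round every delay up to a multiple of $\Delta$. Denote the new times by $T'\ge T$. In units of $\Delta$, the deadline is at most $8\ell^3/\varepsilon$. Fix a feasible seed set and a node $r$.

*Rounding adds little time.* Interpolate linearly between the two delay vectors, with parameter in $[0,1]$. A finite influence time is obtained from the delays by finitely many sums, minima and maxima, so it is continuous and piecewise linear. Except at finitely many points, its slope is at most $\Delta$ times the current spine length. The integral of that length over the parameters where it exceeds $\ell$ has mean at most $n\cdot\varepsilon/n^2$. By Markov's inequality, $T'_r\le T_r+(\ell+1)\Delta$ except with probability $\varepsilon/n$.

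*Little probability lies just before the deadline.* Consider a timed spine with at most $\ell$ edges that ends at time $t\in[\alpha/2,\alpha]$. Its largest gap, say the $j$th, is at least $\alpha/(2\ell)$. Shorten that gap by an integer $0\le z<\alpha/(2\ell)$, moving $v_j,\dots,v_l$ earlier by $z$.

This cannot decrease the weight (5), for three reasons:

- Geometric probabilities are nonincreasing in the delay.
- The pinned process is unchanged through time $t_{j-1}$, so $Z_1,\dots,Z_j$ are unchanged.
- Every node moves earlier by at most $z$, so $Z_{j+1},\dots,Z_l$ can only shrink.

For fixed $z$, this map on spines is at most $\ell$-to-one. Hence

$$\Pr[T_r=t\text{ with spine length}\le\ell]\le\ell\,\Pr[T_r=t-z].$$

Averaging over $z$ bounds the left side by $(2\ell^2/\alpha)\Pr[T_r\le\alpha]$. Summing over the last $(\ell+1)\Delta$ times up to the deadline, all of which are at least $\alpha/2$, gives

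$$\Pr[\alpha-(\ell+1)\Delta<T_r\le\alpha]\le\varepsilon\Pr[T_r\le\alpha]+\varepsilon/n^2.$$

Together, the two estimates give $\Pr[T'_r\le\alpha]\ge(1-\varepsilon)\Pr[T_r\le\alpha]-2\varepsilon/n$. After weighting and summing over $r$, rounding lowers $\Phi$ by at most $3\varepsilon\,\mathrm{OPT}$. It never raises $\Phi$. □

### 5.3 Arbitrary In-Weight

**COROLLARY 3.** *For a finite deadline and any in-weight, the expected time is $\tilde O(\alpha^4\varepsilon^{-7}(n+m)\,n/k)$.*

**PROOF.** Use the second term of the minimum in Theorem 3. □

This bound improves as the budget grows. For fixed $\varepsilon$, a polylogarithmic deadline and $k\ge n/\mathrm{polylog}\,n$, it is near-linear for every submodular threshold model.

## 6. CONCLUSIONS

Near-linear influence maximization does not require live edges. With unit-cost evaluation and independent logins, diminishing returns suffice when the in-weight is bounded away from one, for every deadline, budget and set of target weights. They also suffice at in-weight one when the deadline is polylogarithmic.

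The results are theoretical. The exponents have not been optimized, and we report no experiments. We do not obtain near-linear time at in-weight one with long deadlines, or at arbitrary in-weight with small budgets. Independence of logins is used in Lemma 4, and correlated logins are not covered.

## 7. REFERENCES

[1] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 2012.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[4] W. Chen. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

[5] W. Chen, W. Lu, and N. Zhang. Time-critical influence maximization in social networks with time-delayed diffusion process. arXiv:1204.3074, 2012.

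[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

[7] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[9] D. Kempe, J. Kleinberg, and E. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[10] E. Mossel and S. Roch. On the submodularity of influence in social networks. In *STOC*, 2007.

[11] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[12] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[13] C. Song, W. Hsu, and M. L. Lee. Targeted influence maximization in social networks. In *CIKM*, 2016.

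[14] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[15] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*, 2015.

[16] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

[17] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
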